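Claude

*Autonomous unpublished manuscript*

UDC 519.61

MATHEMATICS

# COORDINATE RELAXATION FOR ELLIPTIC DIFFERENCE EQUATIONS: BEYOND THE SQUARE ROOT OF THE CONDITION NUMBER

**Abstract.** For the $(2d+1)$-point elliptic scheme with $n$ unknowns ($d\ge2$, a Lipschitz domain, coefficients between two positive constants), we construct a coordinate relaxation with multipliers 1 and 2 that halves the energy norm of the error in $O(n\ln^{12}n)$ single-point steps. Its control depends on the matrix, but not on the right-hand side or the initial vector. For elliptic schemes of order $2s$ on such domains, of lattice diameter $N$, the least possible number of steps is $nN^{\max(0,s-d/2)}$ up to logarithmic factors, provided a local nondegeneracy condition holds. With a constant multiplier, no order of the steps improves on the square root of the condition number.

Let $A$ be a symmetric positive definite matrix of order $n$ with condition number $h$. Let $x^0$ solve $Ax=f$, and put $\Delta(x)=(A(x-x^0),x-x^0)$. A coordinate relaxation

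$$x_{k+1}=x_k-q_ka_{i_ki_k}^{-1}(Ax_k-f,e_{i_k})e_{i_k},\qquad 0\le q_k\le2,\tag{1}$$

changes one unknown at a time and never increases $\Delta$. We call the sequence $(i_k,q_k)$ its control, and we count $n$ steps as one sweep. Yu. I. Lyubich $(^1)$ proved that every stretch of the control containing all the indices multiplies $\Delta$ by at most $1-\omega\varepsilon$. Here $\varepsilon$ is the least value of $q_k(2-q_k)$ on the stretch, and $\omega>0$ depends on $n$ and $h$. We ask how fast (1) can be when the control is chosen as well as possible.

The classical test is an elliptic difference equation. General spectral estimates for cyclic and shuffled orders guarantee nothing better than order $h$ sweeps $(^{2,3})$. D. Young $(^4)$ reduced this to order $\sqrt h$ for consistently ordered matrices. Later work on two-block stepsizes $(^5)$, and on coordinate methods with momentum $(^6)$, also leads to the square root. Multigrid methods $(^7)$ are much faster, but they correct many unknowns at once. To our knowledge, no process (1) was known to improve on Young's order, even for the five-point Laplacian.

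We show that in this case a polylogarithmic number of sweeps is enough. The gain comes from steps with $q_k=2$, which leave $\Delta$ unchanged and for which the estimate of $(^1)$ gives nothing.

**Notation.** The unknowns are indexed by a set $\Omega\subset\mathbb Z^d$, and vectors are extended by zero outside $\Omega$. A cube of side $R$ is a lattice translate of $\{0,\dots,R-1\}^d$. Distances are measured in the maximum norm. We write $|u|$ for the Euclidean norm and put

$$|u|_s^2=\sum_{|\alpha|=s}|\nabla^\alpha u|^2,\qquad c_{ij}=\frac{|a_{ij}|}{\sqrt{a_{ii}a_{jj}}},\qquad \sigma=\max(0,s-d/2),$$

where $\nabla^\alpha$ are forward differences. Fix integers $d,s\ge1$ and a number $\kappa\ge1$. For an integer $N\ge2$ we impose the following conditions.

**E** (ellipticity). We have $\kappa^{-1}|u|_s^2\le(Au,u)\le\kappa|u|_s^2$, and $a_{ij}=0$ when the distance from $i$ to $j$ exceeds $\kappa$.

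**D** (domain). The set $\Omega$ lies in a cube of side $N$ and contains a cube of side at least $N/\kappa$. For each lattice point $i\notin\Omega$ and each integer $R\ge1$, some cube of side $R$ is disjoint from $\Omega$ and lies entirely within distance $\kappa R$ of $i$.

**L** (local nondegeneracy). In every cube of side 5 contained in $\Omega$, the pairs $i\ne j$ with $c_{ij}\ge1/\kappa$ form a connected graph on the cube. For at least one of these pairs, $c_{ij}$ differs from both $1/2$ and $1/\sqrt2$ by at least $1/\kappa$.

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,s,\kappa$. Under E and D we have $a_{ii}\asymp1$, $n\asymp N^d$ and $h\asymp N^{2s}$. Condition D holds for the lattice points of large dilates of a bounded Lipschitz domain.

A finite control of length $T$ is called *halving* if $\Delta(x_T)\le\Delta(x_0)/4$ for all $f$ and $x_0$. Let $T(A)$ be the least length of a halving control. Define $T_\varepsilon(A)$ in the same way under the restriction $q_k(2-q_k)\ge\varepsilon$, where $0<\varepsilon\le1$. Define $T_{\rm const}(A)$ under the restriction that all $q_k$ are equal.

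**Theorem 1.** *Under conditions E, D and L, there is a halving control, depending on $A$, with all $q_k\in\{1,2\}$ and of length at most*

$$CnN^\sigma(\ln N)^{s+11}.$$

**Theorem 2.** *Under conditions E and D,*

$$T(A)\ge cnN^\sigma,\qquad T_\varepsilon(A)\ge c\varepsilon nh,\qquad T_{\rm const}(A)\ge cn\sqrt h.$$

*If $d=2s$, then also $T(A)\ge cn\sqrt{\ln N}$.*

Thus the power of $N$ in Theorem 1 is exact, and for $d=2s$ some logarithmic factor is unavoidable. For example, the thirteen-point biharmonic scheme in the plane has $c_{ij}=2/5$ for neighbouring points. Its optimal number of sweeps is therefore $h^{1/4}$, up to logarithms.

**Corollary 1.** *Let $d\ge2$, let $\Omega$ satisfy D, and let*

$$(Au,u)=\sum_{i\sim j}p_{ij}(u(i)-u(j))^2,\qquad 1\le p_{ij}\le\kappa,$$

*where the sum runs over the edges of $\mathbb Z^d$. There is a periodic process (1), with multipliers 1 and 2 and period $T\le Cn(\ln N)^{12}$, such that for all $f$ and $x_0$*

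$$\Delta(x_k)\le4^{-\lfloor k/T\rfloor}\Delta(x_0)\qquad(k=0,1,2,\dots).$$

**Corollary 2.** *Under E, D and L, if $d\le2s$, then for $0<\varepsilon\le1$*

$$cn(N^\sigma+\varepsilon h)\le T_\varepsilon(A)\le Cn(N^\sigma+\varepsilon h)(\ln N)^{2s+22}.$$

**Corollary 3.** *Under E, D and L, repeat the control of Theorem 1 periodically. At every step with $q_k=1$, add to the updated coordinate an independent centred normal variable of variance $1/a_{i_ki_k}$. The resulting chain preserves the normal law with mean $x^0$ and covariance $A^{-1}$. In equilibrium, the correlation between square-integrable functions of the initial state and of the state after $p$ periods is at most $2^{-p}$.*

The moves in Corollary 3 are the usual single-site heat-bath and over-relaxation moves $(^8)$. For the free field in dimension $d\ge2$, they give dynamical exponent zero. Bathas and Neuberger $(^9)$ had found a barrier at exponent one for a certain class of local algorithms. Exponent zero has been observed numerically for event-chain sampling $(^{10})$, which uses additional variables and a state-dependent order.

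To prove Theorem 1 we imitate relaxation along coarse-grid functions, that is, multigrid in the form of McCormick and Ruge $(^{11})$. Steps with $q=2$ gather a coarse function into a single point, one step with $q=1$ removes it, and the gathering is then undone. Conjugations of this kind are familiar from quantum amplitude amplification $(^{12})$. The work lies in making the gathering cheap.

From now on, orthogonality and operator norms refer to $\langle u,v\rangle=(Au,v)$, with norm $\|u\|$. Let $P_w$ be the orthogonal projector onto a vector $w$, and put

$$b_i=e_i/\sqrt{a_{ii}},\qquad S_i=I-2P_{b_i}.$$

The error $y_k=x_k-x^0$ satisfies

$$y_{k+1}=(I-q_kP_{b_{i_k}})y_k,\qquad \|y_k\|^2-\|y_{k+1}\|^2=q_k(2-q_k)r_k^2,\tag{2}$$

where $r_k=\langle y_k,b_{i_k}\rangle$. A control is halving exactly when the product $W$ of its step operators has $\|W\|\le1/2$. Conditions E, D and L are assumed in the four lemmas below.

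**Lemma 1.** *Let $w\ne0$ be supported in a cube $B\subset\Omega$ of side 5, and let $0<\delta\le1/2$. Then $I-2P_w$ is within $\delta$ of a product of at most $C\ln^4(1/\delta)$ reflections $S_i$, $i\in B$.*

**Proof.** All these operators fix the orthogonal complement of $\operatorname{span}\{b_i:i\in B\}$. We work in this span, whose dimension is $m=5^d$.

An invariant subspace of $S_i$ either contains $b_i$ or is orthogonal to it. The connectedness in L therefore shows that the $S_i$ generate an irreducible group. The finite irreducible reflection groups of rank at least 5 have types $A,B,D,E$ ($(^{13})$, Ch. 2). In these groups, the absolute cosine between two nonparallel roots is $0$, $1/2$ or $1/\sqrt2$. By L, our group is infinite. Eaton and Perlman $(^{14})$ proved that an infinite irreducible subgroup of $O(m)$ generated by reflections in hyperplanes is dense in $O(m)$.

By E, the Gram matrices of $\{b_i:i\in B\}$ have eigenvalues bounded away from zero. Condition L is closed, so these matrices lie in a compact set on which the preceding argument applies. Realize the $b_i$ as the columns of the square root of their Gram matrix. Every word in the $S_i$ then depends continuously on that matrix. By compactness, for each $\eta_0>0$ there is a common length $l_0$ such that the words of length at most $l_0$ form an $\eta_0$-net in $O(m)$.

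We finish with the Solovay–Kitaev argument $(^{15})$. Suppose that words of length at most $l$ form an $\eta$-net, with $\eta$ small. Given $U\in O(m)$, choose such a word $U_0$ with $UU_0^{-1}=e^X$, where $X$ is skew-symmetric and $\|X\|\le2\eta$. In a suitable orthonormal basis, $X$ acts in the planes $(1,2),\dots,(m-2,m-1)$.

Let $Y_0$ generate rotations in the planes $(2,3),\dots,(m-1,m)$, with speeds $1,2,\dots,(m-1)/2$. In the trace inner product, $X$ is orthogonal to every skew-symmetric matrix commuting with $Y_0$. Hence $X=[Y_0,Z_0]$, with $Z_0$ skew-symmetric and $\|Z_0\|\le C\eta$. After rescaling, $X=[Y,Z]$ with $\|Y\|,\|Z\|\le C\sqrt\eta$.

Choose words $U_1,U_2$ of length at most $l$ within $\eta$ of $e^Y,e^Z$. Then

$$U_1U_2U_1^{-1}U_2^{-1}-I=[U_1-I,U_2-I]\,U_1^{-1}U_2^{-1}=X+O(\eta^{3/2}).$$

Thus words of length at most $5l$ form a $C\eta^{3/2}$-net. Iterate, starting from a sufficiently small $\eta_0$. Since $(3/2)^4>5$, the lemma follows. ∎

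A *chain* of length $M$ in a cube $Q$ is a sequence of vectors $u_0,\dots,u_M$, together with points $z_1,\dots,z_M\in Q$. We require that $u_j-u_{j-1}$ be a multiple of $e_{z_j}$, possibly zero, and that consecutive points be at distance at most 1.

**Lemma 2.** *Let $Q\subset\Omega$ be a cube of side at least 5. Suppose that a chain of length $M$ in $Q$ leads from $0$ to $\psi\ne0$, and that $\|u_j\|\le\Lambda\|\psi\|$ for all $j$. For $0<\delta\le1/2$, there is a control with multipliers 1 and 2 whose operator is within $2\delta$ of $I-P_\psi$ and whose length is at most*

$$CM\Lambda\ln^5(M\Lambda/\delta).$$

**Proof.** Normalize $\|\psi\|=1$. Append zero increments along the reversed route, so that the chain has length $2M$ and ends at its starting point. Put

$$t_0=0,\qquad t_{p+1}=t_p+(1-t_p)/\Lambda.$$

The vectors $t_p\psi+(t_{p+1}-t_p)u_j$ form a chain from $t_p\psi$ to $t_{p+1}\psi$ inside the unit ball. Join the first $\lceil\Lambda\ln(32/\delta^2)\rceil$ of these chains. The result is a chain $v_0=0,\dots,v_K=t\psi$ in the unit ball, with

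$$K\le CM\Lambda\ln(1/\delta),\qquad 0\le1-t\le\delta^2/32.$$

Denote its points again by $z_j$, and put $z_0=z_1$.

We store the missing energy at the moving point, much as Creutz's demon $(^{16})$ stores it in an extra variable. Choose $\tau_j$ so that

$$w_j=v_j+\tau_jb_{z_j},\qquad \|w_j\|=1,\qquad \tau_j\langle v_j,b_{z_j}\rangle\ge0,$$

with $\tau_0=1$. This is possible because $\|v_j\|\le1$. We have $\tau_K^2\le1-t^2\le\delta^2/16$, so $\|w_K-\psi\|\le\delta/2$.

The difference $w_j-w_{j-1}$ is supported in $\{z_{j-1},z_j\}$, hence in a cube of side 5 inside $Q$. If this difference is nonzero, reflection along it carries $w_{j-1}$ to $w_j$, since the two vectors have equal norms. Approximate each such reflection within $\delta/(2K)$ by Lemma 1. The product $U$ of these approximations is a word of length at most $CK\ln^4(2K/\delta)$ in the $S_i$, and $\|Ub_{z_0}-\psi\|\le\delta$. Finally,

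$$U(I-P_{b_{z_0}})U^{-1}=I-P_{Ub_{z_0}}.$$

The left side is the operator of a control, and the right side is within $2\delta$ of $I-P_\psi$. ∎

We next choose the coarse functions. Two elementary estimates will be used for a vector $u$ supported in a cube $Q\subset\Omega$ of side $R$:

$$|u|\le CR^s\|u\|,\qquad \|u\|\le CR^{d/2}\max_{|\alpha|=s}\operatorname{ess\,sup}|D^\alpha u|.\tag{3}$$

The first follows by summing differences $s$ times along lattice lines. In the second, $u$ is the restriction of a function in $W^{s,\infty}(\mathbb R^d)$, and differences are bounded by the corresponding derivatives.

Let $\beta$ be the tensor-product cardinal B-spline of degree $s$. It is supported in $[0,s+1]^d$, belongs to $W^{s,\infty}$, and satisfies $0\le\beta\le1$. Let $R_*$ be the least power of two that is at least $s+4$. For $R=R_*,2R_*,4R_*,\dots$ and $z\in\mathbb Z^d$, put

$$\psi_{R,z}(\xi)=\beta(\xi/R-z),\qquad Q_{R,z}=Rz+\{0,\dots,(s+1)R-1\}^d.$$

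Call $\psi_{R,z}$ *admissible* if $Q_{R,z}\subset\Omega$. There are at most $n/R^d$ admissible splines of scale $R$, and none for $R>N$. Let $\Psi$ consist of all admissible splines and all $e_i$, $i\in\Omega$. It has at most $2n$ members. Put $\ell=10+\ln N$.

The next lemma is a lattice form of a standard multilevel estimate; compare $(^{17})$.

**Lemma 3.** *We have $\sum_{\psi\in\Psi}P_\psi\ge c\ell^{-1}I$. Every admissible spline satisfies $\|\psi_{R,z}\|\asymp R^{d/2-s}$.*

**Proof.** On the cell $K_z=Rz+\{0,\dots,R-1\}^d$, the splines of scale $R$ that do not vanish identically form a basis of the polynomials of degree at most $s$ in each variable. The mean square of such a polynomial over $K_z$ is equivalent to the sum of squares of its spline coefficients. The equivalence is uniform in $R$: it holds for each $R\ge s+1$, and the Riemann sums converge as $R\to\infty$. Therefore

$$\Big|\sum_z\gamma_z\psi_{R,z}\Big|^2\asymp R^d\sum_z\gamma_z^2.\tag{4}$$

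Together with (3), this gives the second assertion.

Let $V_R$ be the span of the admissible splines of scale $R$. The B-spline refinement formula gives $V_{2R}\subset V_R$. We claim that every $u$ has an approximation $u_R\in V_R$ with

$$|u-u_R|\le CR^s\|u\|.\tag{5}$$

Let $K_z^*$ be the set of lattice points within distance $(s+2+\kappa)R$ of $K_z$. These cubes have bounded overlap. Choose a polynomial $p_z$ of degree less than $s$ such that all differences of $u-p_z$ of order less than $s$ have mean zero on $K_z^*$. Applying the discrete Poincaré inequality $s$ times gives

$$|u-p_z|_{K_z^*}\le CR^s|u|_{s,K_z^*},\tag{6}$$

where a subscript restricts the summation to that cube.

Fit $u$ on $K_z$ by a least-squares polynomial of degree at most $s$ in each variable. Let $\gamma_z$ be the coefficient of $\psi_{R,z}$ in the fit. The map $u\mapsto\sum_z\gamma_z\psi_{R,z}$ is local and uniformly bounded, and it reproduces polynomials of degree less than $s$. Subtracting $p_z$ on each cell and summing (6), we find that its Euclidean error is at most $CR^s|u|_s$.

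If $\psi_{R,z}$ is not admissible, condition D places in $K_z^*$ a cube $B$ of side $R$ on which $u=0$. Equivalence of polynomial norms gives

$$|p_z|_{K_z^*}\le C|p_z|_B=C|u-p_z|_B.$$

By (6), it follows that $R^d\gamma_z^2\le C|u|_{K_z}^2\le CR^{2s}|u|_{s,K_z^*}^2$. By (4), discarding all inadmissible terms costs at most $CR^s|u|_s$. This proves (5).

Now write

$$u=(u-u_{R_*})+\sum_R(u_R-u_{2R}).$$

There are at most $C\ell$ nonzero terms. Expand the first in the $e_i$, and each of the others in the splines of its scale. By (4), (5) and the second assertion, we obtain $u=\sum_{\psi\in\Psi}u_\psi$, with $u_\psi$ a multiple of $\psi$ and $\sum\|u_\psi\|^2\le C\ell\|u\|^2$. Hence

$$\|u\|^2=\sum_\psi\langle P_\psi u,u_\psi\rangle\le C\ell^{1/2}\|u\|\Big(\sum_\psi\|P_\psi u\|^2\Big)^{1/2}.$$

This is the first assertion. ∎

It remains to build a spline by a short chain of small norm. Entering its values row by row would create a long jump of large energy. Instead we subdivide it repeatedly, with overlaps so thin that the total volume stays bounded.

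**Lemma 4.** *For every admissible $\psi=\psi_{R,z}$, there is a chain in $Q_{R,z}$ from $0$ to $\psi$ with*

$$M\le C\ell R^d,\qquad \max_j\|u_j\|\le C\ell^{s+1}R^\sigma\|\psi\|.$$

**Proof.** Put $\rho_0=(s+1)R$. As long as $\rho_j>\ell$, put

$$\rho_{j+1}=\lceil\rho_j(1/2+1/\ell)\rceil.$$

Let $J$ be the first index with $\rho_J\le\ell$. For $j<J$ we have $\rho_{j+1}\le\rho_j(1/2+2/\ell)\le0.7\rho_j$. Consequently

$$J\le3\ell,\qquad 2^j\rho_j\le\rho_0(1+4/\ell)^j\le CR\quad(0\le j\le J).\tag{7}$$

A cube of side $\rho_j$ is covered by its $2^d$ corner cubes of side $\rho_{j+1}$. In each coordinate, the two intervals overlap in length $2\rho_{j+1}-\rho_j\ge2\rho_j/\ell$. Products of one-dimensional cutoffs therefore give a smooth partition of unity, subordinate to this cover at the lattice points of the cube, with

$$|D^\alpha\chi|\le(C\ell/\rho_j)^{|\alpha|}\qquad(|\alpha|\le s).$$

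Starting from $\psi$, multiply repeatedly by these partitions. This produces a tree of pieces, in which each piece of generation $j<J$ is the sum of its $2^d$ children. On the lattice, a piece $w$ of generation $j$ is supported in a cube of side $\rho_j$.

By Leibniz's rule, derivative bounds $\lambda^{|\alpha|}$ and $\mu^{|\alpha|}$ for two factors give the bound $(\lambda+\mu)^{|\alpha|}$ for their product. Since the $\rho_j$ decrease geometrically, $|D^\alpha w|\le(C\ell/\rho_j)^{|\alpha|}$. By (3) and Lemma 3,

$$\|w\|\le C\ell^s\rho_j^{d/2-s}\le C\ell^s\max(1,R^{d/2-s})\le C\ell^sR^\sigma\|\psi\|.\tag{8}$$

A piece of generation $J$ is bounded by 1 in absolute value. Its restriction to any set has norm at most $C\rho_J^{d/2}\le C\ell^s\rho_J^{d/2-s}$, and so also satisfies (8).

Visit the leaves of the tree in depth-first order. Add each leaf point by point, along a path through its cube, and pass between leaves by zero increments. At any moment, the accumulated vector is a sum of at most $2^d$ complete pieces of each generation and one restricted leaf. Estimates (7) and (8) give the required bound on its norm.

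Entering the leaves takes $2^{dJ}\rho_J^d\le CR^d$ moves. There are at most $2^{d(j+1)}$ passages between consecutive leaves whose nearest common ancestor has generation $j$. Each takes at most $\rho_j$ moves. By (7), every generation contributes at most $CR^d$ moves, and hence $M\le C\ell R^d$. ∎

**Proof of Theorem 1.** Group the splines of each scale by the residue of $z$ modulo $s+1+\lceil\kappa\rceil$. Group the $e_i$ in the same way by the residue of $i$. By E, the members of each group are mutually orthogonal. There are $m\le C\ell$ groups. Let $\Pi_1,\dots,\Pi_m$ be the projectors onto their spans.

For $v_j=(I-\Pi_j)v_{j-1}$, we have

$$\|\Pi_jv_0\|^2\le\|v_0-v_j\|^2\le m\sum_{k=1}^m\|v_k-v_{k-1}\|^2=m(\|v_0\|^2-\|v_m\|^2).$$

Summing over $j$ and applying Lemma 3 gives $\|v_m\|^2\le(1-c\ell^{-3})\|v_0\|^2$. After $C\ell^3$ repetitions of this cycle, we have a product of $F\le Cn\ell^3$ factors $I-P_\psi$ with norm at most $1/4$.

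Factors with $\psi=e_i$ are already steps of (1). Replace each remaining factor by the control of Lemma 2, using the chain of Lemma 4 and $\delta=1/(8F)$. All factors have norm at most 1, so the product changes by at most $1/4$. The resulting control is halving.

A factor of scale $R$ costs at most $CR^{d+\sigma}\ell^{s+7}$ steps. In one cycle there are at most $n/R^d$ such factors at each of at most $C\ell$ scales. There are $C\ell^3$ cycles, so the total length is at most $CnN^\sigma\ell^{s+11}$. ∎

**Proof of Theorem 2.** Fix a halving control of length $T$. For $v_i=A^{-1}e_i$ we have $\langle y,v_i\rangle=y(i)$. Start with $y_0=v_i/\|v_i\|$. Its $i$th coordinate must fall from $\|v_i\|$ to at most $\|v_i\|/2$. Only steps at $i$ change this coordinate, and by (2) each changes it by at most $2/\sqrt{a_{ii}}$. Summing the resulting bounds over $i$, we obtain

$$T\ge\frac14\sum_i\sqrt{a_{ii}}\,\|v_i\|,\qquad \|v_i\|=\max_{u\ne0}\frac{u(i)}{\|u\|}.\tag{9}$$

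Taking $u=e_i$ gives $T\ge n/4$. We may therefore assume that $N$ is large.

Let $\chi\ge0$ be smooth, equal to 1 within distance $1/2$ of the origin, and equal to 0 at distance 1 or more. Put $\chi_R=\chi((\cdot-i)/R)$. By D, for at least $cn$ points $i$, this vector is supported in a cube inside $\Omega$ whenever $1\le R\le cN$. By (3), $\|\chi_R\|\le CR^{d/2-s}$. Taking $R\asymp N$ in (9) gives $T\ge cnN^{s-d/2}$, which proves the first bound.

If $d=2s$, take instead $u=\sum_{1\le2^j\le cN}\chi_{2^j}$. The differences of order $s$ of the summands have supports of bounded overlap. Thus $\|u\|^2\le C\ln N$, while $u(i)\ge c\ln N$. Now (9) gives $T\ge cn\sqrt{\ln N}$.

Next let $v=A^{-1}\mathbf 1$, so that $\langle y,v\rangle=\sum_iy(i)$. Testing against $\chi_R$ with $R\asymp N$ gives $\|v\|^2\ge cN^{d+2s}\ge cnh$. Start with $y_0=v/\|v\|$. The sum of the coordinates must fall by at least $\|v\|/2$, and step $k$ changes it by at most $C|r_k|$. If all $q_k(2-q_k)\ge\varepsilon$, then (2) gives $\sum r_k^2\le1/\varepsilon$. Hence

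$$cnh\le\|v\|^2\le CT\sum_kr_k^2\le CT/\varepsilon.$$

This is the bound for $T_\varepsilon$.

Finally, let all $q_k=q$, and put $\varepsilon=q(2-q)$. Kahan's determinant argument $(^{18})$ gives

$$(1-\varepsilon)^T=(\det W)^2\le4^{-n}.$$

If $\varepsilon\le1/2$, then $1-\varepsilon\ge4^{-\varepsilon}$, so $\varepsilon T\ge n$. Combining this with $T\ge c\varepsilon nh$ gives $T^2\ge cn^2h$. If $\varepsilon>1/2$, we already have $T\ge cnh$. ∎

**Proof of the corollaries.** In Corollary 1, condition E holds with $s=1$, and neighbouring points satisfy $c_{ij}\ge1/(2d\kappa)$. For the four vertices of an elementary square,

$$4-2\sum_{\text{four edges}}c_{ij}=\Big\|\sum_{\text{four vertices}}b_i\Big\|^2\ge\frac1{2d\kappa}.$$

The inequality comes from any one edge leaving the square. Some edge of the square therefore has $c_{ij}\le1/2-1/(16d\kappa)$. Thus L holds after enlarging $\kappa$, and Theorem 1 applies.

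The lower bound in Corollary 2 follows from Theorem 2. For the upper bound, take the control of Theorem 1, with length $T$ and operator $W$. Replace every multiplier 2 by $q=1+\sqrt{1-\varepsilon}$, so that $q(2-q)=\varepsilon$ and $2-q\le\varepsilon$. Call the new operator $W'$.

For a unit vector $y$, put $\theta=1-\|W'y\|^2$. Telescope the two products and apply (2) to the new trajectory:

$$\|W'y-Wy\|\le\varepsilon\sum_k|r_k|\le\sqrt{\varepsilon T\theta}.$$

Thus $\sqrt{1-\theta}\le1/2+\sqrt{\varepsilon T\theta}$, which forces $\theta\ge1/(16(1+\varepsilon T))$. Repeating the new control gives $T_\varepsilon(A)\le C(T+\varepsilon T^2)$. For $d\le2s$ we have $(nN^\sigma)^2\asymp nh$, and the upper bound follows.

In Corollary 3, the given law makes $x-x^0$ standard normal for the inner product $\langle\cdot,\cdot\rangle$. Each move is an orthogonal reflection or a resampling of one orthogonal component, so it preserves this law. After $p$ periods the error is $W^py_0$ plus an independent normal vector. Correlations of linear functions are therefore at most $\|W^p\|\le2^{-p}$. For jointly normal vectors, the maximal correlation of square-integrable functions equals that of linear functions $(^{19})$. ∎

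Condition L cannot simply be omitted from Theorem 1. Take $d=s=1$ and $A=\operatorname{tridiag}(-1,2,-1)$, so that $c_{i,i+1}=1/2$. A step replaces two adjacent first differences of the error by convex combinations of them. Start from $y_0=A^{-1}\mathbf 1$, whose differences are at most $n/2$ in absolute value and whose coordinates have sum of order $n^3$. Every step changes this sum by at most $n$, and a halving control must reduce it by half. Hence $T(A)\ge cn^2$, whereas schemes with $d=s=1$ that satisfy E, D and L need only $n^{3/2}$ steps, up to logarithms.

The construction of the control requires no solution of a large linear system. Since every step is nonexpansive, additive errors made during the process accumulate at most linearly. However, the constants in Lemma 1 are not estimated and the exponent $s+11$ is not optimized, so we make no claim of practical efficiency. The exact power of the logarithm remains open, as does the order of $T_\varepsilon(A)$ for $d>2s$.

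**CITED LITERATURE**

1. Yu. I. Lyubich, *Rates of convergence of coordinate relaxation for a quadratic functional*, Dokl. Akad. Nauk SSSR (1967).
2. P. Oswald, W. Zhou, *Random reordering in SOR-type methods*, arXiv:1510.04727.
3. R. Yu, J. Diakonikolas, *Tight convergence bounds for the classical Kaczmarz method*, arXiv:2609.32034.
4. D. Young, Trans. Amer. Math. Soc., **76**, 92 (1954).
5. L. Peng, W. Yin, *Block acceleration without momentum*, arXiv:2405.16020.
6. Y. T. Lee, A. Sidford, Proc. 54th IEEE Symp. on Foundations of Computer Science, 147 (2013).
7. R. P. Fedorenko, Zh. Vychisl. Mat. i Mat. Fiz., **4**, 559 (1964).
8. S. L. Adler, Phys. Rev. D, **23**, 2901 (1981).
9. G. Bathas, H. Neuberger, Phys. Rev. D, **45**, 3880 (1992).
10. Z. Lei, W. Krauth, Europhys. Lett., **121**, 10008 (2018).
11. S. F. McCormick, J. W. Ruge, Math. Comp., **41**, 43 (1983).
12. G. Brassard, P. Høyer, M. Mosca, A. Tapp, Contemp. Math., **305**, 53 (2002).
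13. J. E. Humphreys, *Reflection Groups and Coxeter Groups*, Cambridge, 1990.
14. M. L. Eaton, M. D. Perlman, Pacific J. Math., **73**, 73 (1977).
15. C. M. Dawson, M. A. Nielsen, Quantum Inf. Comput., **6**, 81 (2006).
16. M. Creutz, Phys. Rev. Lett., **50**, 1411 (1983).
17. J. H. Bramble, J. E. Pasciak, J. Wang, J. Xu, Math. Comp., **57**, 23 (1991).
18. W. Kahan, *Gauss–Seidel Methods of Solving Large Systems of Linear Equations*, thesis, Toronto, 1958.
19. A. N. Kolmogorov, Yu. A. Rozanov, Teor. Veroyatn. i Primen., **5**, 222 (1960).
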